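# Beating the Proximal Average with an Exact Proximal Map Takes Ω(d) Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal average replaces a sum of $K$ Lipschitz convex functions on $\mathbb R^d$ by a nearby convex function whose proximal map costs one oracle call per summand. We ask whether more calls can buy a closer function. We consider all deterministic, Borel measurable rules that make $N$ adaptive proximal or subgradient calls and return the *exact* proximal map of a convex approximation. For $K\le N\le d/6-1$, we determine the smallest worst-case uniform error of such a rule. It does not depend on $N$, and a suitably weighted proximal average attains it with $K$ calls. Some restriction on $N$ is needed: $K(d/\epsilon)^{O(d)}$ calls reduce the normalized error to any small $\epsilon>0$. The lower bound rests on the symmetry of the Jacobian of a proximal map, which adaptive calls cannot maintain if they couple the summands in unobserved directions.

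## 1 Introduction

An optimization method often works with a surrogate of its objective, chosen because some operation on it is cheap. Such a surrogate invites two questions: how close it is, and whether another one of similar cost is closer. The first is usually settled by a calculation. The second is harder, since it concerns constructions that nobody has yet written down.

We study the second question for a sum of nonsmooth convex functions. Accelerated proximal gradient methods [4] need the proximal map of the whole sum, whereas in practice one often has only the maps of the summands. Smoothing [5] is one remedy. Yu [1] proposed averaging the individual maps, which yields the exact proximal map of the proximal average [2, 3]. He bounded the uniform error of this surrogate, derived a better complexity bound than that of smoothing, and closed by asking in what sense an approximation of this kind is optimal.

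One might expect extra calls to help at once. For a fixed number of summands, a single proximal problem can be solved to accuracy $O(1/N^2)$ with $N$ calls [6]. We show that none of this gain survives if the answers, taken over all inputs, must form a proximal map. Up to $d/6-1$ calls, no deterministic rule has a smaller worst-case error than a weighted proximal average. The rule may choose its query points and stepsizes adaptively and discontinuously, and it may use function values.

The reason is that the Jacobian of a proximal map is symmetric, while information in an algorithm flows one way. A later call can react to the curvature met by an earlier call, but the earlier call cannot react in return. We prove that this forces the summands to decouple in all directions orthogonal to the observed gradients. One such direction at almost every point is enough to force the full error of the proximal average.

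Section 2 defines the model and Section 3 develops the decoupling property. The lower bound, and a construction that escapes it with many calls, are in Section 4. Section 5 compares them with earlier work and Section 6 concludes. Proofs are in the appendices.

## 2 Problem Formulation

Fix $K\ge2$, a stepsize $\mu>0$, and weights $\alpha_k>0$ that sum to one. The function to be approximated is $\bar f=\sum_{k=1}^K\alpha_kf_k$.

**Assumption 1.** *For every $k$, the function $f_k:\mathbb R^d\to\mathbb R$ is convex, with a known Euclidean Lipschitz bound $M_k>0$.*

We call such a tuple an *instance*. Let $\Gamma_0$ be the class of proper, closed, convex functions. For $h\in\Gamma_0$, the Moreau envelope $\mathsf M^\mu_h(x)$ and the proximal map $\mathsf P^\mu_h(x)$ are the minimum and the minimizer of $y\mapsto h(y)+\|y-x\|^2/(2\mu)$.

**Assumption 2.** *The instance is accessed only through calls $(k,\lambda,q)$, where $\lambda\ge0$ and $q\in\mathbb R^d$. The answer is a pair $(g,f_k(y))$ with*
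$$y=q-\lambda g,\qquad g\in\partial f_k(y).$$

For $\lambda>0$ this gives $y=\mathsf P^\lambda_{f_k}(q)$. For $\lambda=0$ it gives the value and an arbitrary subgradient at $q$.

**Definition 1.** *A rule with $N$ calls receives $x\in\mathbb R^d$, makes $N$ successive calls, and outputs a point. Each call, and the output, is a Borel function of $x$ and the preceding answers. The rule has error at most $\epsilon$ if, for every instance, there is $h\in\Gamma_0$ such that*
$$0\le\bar f-h\le\epsilon\quad\text{on }\mathbb R^d \tag{1}$$
*and the output equals $\mathsf P^\mu_h(x)$ for every $x$ and all valid answers. The infimum of the achievable errors is denoted by $\mathcal E_d(N)$.*

Adding a constant to $h$ does not change its proximal map, so (1) simply bounds the oscillation of $\bar f-h$. The rule need not evaluate $h$, and computation between calls is free.

Our results are expressed through
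$$\bar M=\sum_k\alpha_kM_k,\qquad w_k=\frac{\alpha_kM_k}{\bar M},\qquad \beta=\max\{0,\ 2\max_kw_k-1\}.$$
The imbalance $\beta$ vanishes unless one summand carries more than half of the total weight.

**Example 1** (Proximal average, [1]). The rule $x\mapsto\sum_k\alpha_k\mathsf P^\mu_{f_k}(x)$ makes $K$ calls. By [1, Proposition 4], its error is at most $\mu\overline{M^2}/2$, where $\overline{M^2}=\sum_k\alpha_kM_k^2$.

**Example 2** (Reweighted proximal average). Write $\bar f=\sum_kw_k(\bar M/M_k)f_k$ and apply Example 1 to this decomposition. The result is
$$x\longmapsto\sum_kw_k\,\mathsf P_{f_k}^{\mu\bar M/M_k}(x). \tag{2}$$
It coincides with Example 1 when the $M_k$ are equal.

## 3 Technical Tools

In this section and in all proofs we assume
$$\mu=1,\qquad M_k=1,\qquad\alpha_k=w_k,$$
and drop the superscript $\mu$. To reach this case, replace $f_k$ by $f_k(\mu\bar M\,\cdot)/(\mu\bar MM_k)$ and $h$ by $h(\mu\bar M\,\cdot)/(\mu\bar M^2)$. This preserves the number of calls and divides errors by $\mu\bar M^2$.

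We use the following classical facts; see [3], [15] and [1, Propositions 1 and 2].

**Proposition 1.** *Let $h,h'\in\Gamma_0$, and let a star denote Fenchel conjugation.*

i) *$\mathsf M_h$ is convex, and $\nabla\mathsf M_h=\mathrm{Id}-\mathsf P_h$ is 1-Lipschitz.*

ii) *$(\mathsf M_h)^*=h^*+\frac12\|\cdot\|^2$. Consequently, $h\le h'$ if and only if $\mathsf M_h\le\mathsf M_{h'}$.*

iii) *If $\Phi$ and $\frac12\|\cdot\|^2-\Phi$ are both finite and convex, then $\Phi$ is the envelope of a unique member of $\Gamma_0$.*

An elementary refinement of the bound in [1] gives the benchmark (proof in Appendix A).

**Proposition 2.** *The rule (2) has error at most $(1-\beta^2)/2$.*

We now turn to arbitrary rules. Oracle lower bounds often assume that the output lies in the span of the observed gradients. Here that property follows from Definition 1 (proof in Appendix B).

**Proposition 3.** *If a rule with finite error receives the subgradients $g_1,\dots,g_N$ on input $x$ and outputs $T$, then $x-T\in\operatorname{span}\{g_1,\dots,g_N\}$.*

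Our hard instances are small perturbations of group norms on oblique subspaces. Let $E$ be a Euclidean space and let $\Gamma$ be a real positive definite $K\times K$ matrix with unit diagonal. Matrices of size $K\times K$ act blockwise on $E^K$. Put $L=\Gamma^{1/2}$ and let $L_kx\in E$ be the $k$th block of $Lx$, so that $L_kL_k^\top=\mathrm{Id}$. Consider
$$f_k(x)=F_k(L_kx),\qquad x\in E^K, \tag{3}$$
where each $F_k$ is differentiable, convex and 1-Lipschitz.

Every call then returns a subgradient $g_i=L_{k_i}^\top\gamma_i$, where $\gamma_i\in E$ is a gradient of $F_{k_i}$. If $h$ is the surrogate associated with the rule, set
$$z=Lx,\qquad\Phi(z)=\mathsf M_h(L^{-1}z).$$
Write $\nabla_k\Phi$ and $\nabla^2_{kl}\Phi$ for the blocks of its gradient and Hessian. Let $\Pi$ be the orthogonal projector of $E$ onto $\{\gamma_1,\dots,\gamma_N\}^\perp$. This projector depends on $z$.

The next proposition is the main step (proof in Appendix C).

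**Proposition 4** (Decoupling). *Let $\dim E>N$ and $\delta>0$. For every rule on $E^K$ with $N$ calls and finite error, there is an instance (3) with $|F_k-\|\cdot\||\le\delta$ for all $k$ such that, for almost every $z$, the Hessian $\nabla^2\Phi(z)$ exists and*
$$\Pi\,\nabla^2_{kl}\Phi(z)\,\Pi=0\qquad\text{for all }k\ne l. \tag{4}$$

To see why, differentiate the output of the rule. The left side of (4) is a sum with one term for each call to $F_k$. By symmetry of the Hessian, it is also a sum with one term for each call to $F_l$. Each term is linear in a curvature matrix at the point just reached, and its coefficient does not depend on that curvature or on later ones. For a generic instance, nothing can cancel the last nonzero term. The two sums therefore agree only if all their terms vanish.

## 4 Theoretical Justification

We state the results in the original units. The first says that Example 2 is minimax optimal over a range of budgets that grows linearly with the dimension (proof in Appendix D).

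**Theorem 1.** *Under Assumptions 1 and 2, if $N\ge K$ and $d\ge6(N+1)$, then*
$$\mathcal E_d(N)=\frac{(1-\beta^2)\,\mu\bar M^2}{2},$$
*and the rule (2) attains this error with $K$ calls. The condition $d\ge2(N+1)$ suffices if the weights $w_k$ can be split into two groups whose totals differ by $\beta$.*

The weaker dimension condition applies when $K=2$, when some $w_k\ge1/2$, and when $K$ is even and the $w_k$ are equal. If all $M_k$ are equal and no $\alpha_k$ exceeds $1/2$, the theorem shows that both the original rule of [1] and its constant $\mu\overline{M^2}/2$ are optimal.

For a sense of scale, the group lasso experiment in [1] has $K=50$ equal weights and $d=4510$. At these sizes, a general-purpose rule with 2254 calls has no better worst-case error than the proximal average has with 50.

To prove the theorem, we note that a small error makes $h^*$ nearly constant on a product of balls. We can then touch $\Phi^*$ from above by a quadratic, which bounds $\nabla^2\Phi$ from below at some point where (4) holds. Proposition 1 bounds the same Hessian from above. If the error is smaller than claimed, no block diagonal matrix fits between the two bounds.

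The analysis in [1, Theorem 1] uses only the exactness of the proximal map and the bound (1). With (2), the constant $\overline{M^2}$ in that theorem can thus be replaced by $(1-\beta^2)\bar M^2$. Theorem 1 shows that no other rule within the stated budget improves this argument further.

The second result shows that the budget must be restricted in terms of $d$ (proof in Appendix E).

**Theorem 2.** *Under Assumptions 1 and 2, for every $d$ and $\epsilon\in(0,1]$, there is a rule with error at most $\epsilon\mu\bar M^2$ that makes at most $K(5400\,d/\epsilon^2)^d$ nonadaptive calls.*

The rule evaluates the proximal map of each summand under many linear tilts and combines the results by a soft maximum. It is an existence result and is far too expensive to use.

## 5 Discussions

The closest quantitative results are those of Woodworth and Srebro [6], who determine the complexity of minimizing a finite sum with gradient and proximal oracles. A rule with error $\epsilon$ solves each proximal problem for $\bar f$ to accuracy $\epsilon$, so lower bounds of their type apply to rules. They can force only an error of order $\mu\bar M^2(K/N)^2$, because that accuracy is attainable for a single problem. Theorem 1 removes the decay in $N$ and identifies the constant. It does so by using the consistency of the outputs across different inputs.

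Several works address the calculus of proximal maps. Adly, Bourdin and Caubet [7, Appendix A] exclude a class of closed formulas for the proximal map of a sum. Combettes [10] constructs operations, extending the proximal average, whose proximal maps are explicit. Bauschke, Schaad and Wang [8] show that, for linear relations, the Douglas–Rachford operator generically fails to be a proximal map because it is not symmetric. Ryu [9] uses the order of resolvent evaluations to prove impossibility results for splitting methods. Symmetry and order are also the starting points of Proposition 4, which applies them to arbitrary measurable algorithms and to surrogates that are not specified in advance.

Definition 1 is in the spirit of the black-box smoothers of Kornowski and Shamir [11]. Lower bounds for deterministic smoothers appear in [12, 13]. Those results concern nonconvex functions and local oracles. In our setting a good surrogate with a dimension-free cost exists, and the question is whether it can be improved at all. The device that moves a contact point into a given set of full measure, in Appendix D, is that of Jensen's lemma [14, Lemma A.3]. The soft maximum in Appendix E is the entropy smoothing of [5].

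Theorem 1 has two limits. First, it is a worst-case statement about rules that work for every instance. It does not restrict methods designed for one known regularizer, and it does not bound the iteration count of general optimization algorithms.

Second, exactness is essential. Let $h$ be the surrogate of Example 2 for a smaller stepsize $\nu<\mu$. The iteration
$$y\leftarrow\mathsf P_h^\nu\big(\tfrac\nu\mu x+(1-\tfrac\nu\mu)y\big)$$
is a contraction with factor $1-\nu/\mu$ and fixed point $\mathsf P_h^\mu(x)$. A better surrogate can therefore be evaluated to any positive tolerance at a cost independent of $d$. By Theorem 1, evaluating it exactly takes $\Omega(d)$ calls to the summands, however close $\nu$ is to $\mu$. This quantifies the difficulty of changing the proximal parameter, which was noted in [1, Section 4].

## 6 Conclusions

Among deterministic rules that return an exact proximal map using at most $d/6-1$ calls, a weighted proximal average has the smallest worst-case uniform error. This gives one precise answer to the optimality question in [1]. For fixed problem parameters, the number of calls at which an improvement first becomes possible lies between $\Omega(d)$ and $d^{O(d)}$. We have not located it within that range.

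## A Proof of Proposition 2

We use the variational formula for the proximal average [2]:
$$h(y)=\min\Big\{\sum_kw_k\big(f_k(y+v_k)+\tfrac12\|v_k\|^2\big):\ \sum_kw_kv_k=0\Big\}.$$
This function is finite and convex. Under the constraint,
$$\sum_kw_k\|y+v_k-x\|^2=\|y-x\|^2+\sum_kw_k\|v_k\|^2.$$
Hence $\mathsf M_h=\sum_kw_k\mathsf M_{f_k}$, and $\mathsf P_h$ is the map (2).

Taking all $v_k=0$ gives $h\le\bar f$. For a minimizing tuple put $t_k=\|v_k\|$. The Lipschitz bound gives
$$\bar f(y)-h(y)\le\sum_kw_k\big(t_k-\tfrac12t_k^2\big)\le\tfrac12,$$
which settles the case $\beta=0$.

Otherwise, relabel so that $w_1=(1+\beta)/2$. The constraint implies $\sum_{k>1}w_kt_k-w_1t_1\ge0$. Add $\beta$ times this quantity to the middle expression and maximize over each $t_k$ separately:
$$\bar f(y)-h(y)\le\tfrac12w_1(1-\beta)^2+\tfrac12(1-w_1)(1+\beta)^2=\tfrac12(1-\beta^2).\qquad\square$$

## B Proof of Proposition 3

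Let call $i$ be addressed to $f_{k_i}$ and reach the point $y_i$. Define
$$f'_k(y)=\max_{i:\,k_i=k}\{f_k(y_i)+\langle g_i,y-y_i\rangle\},$$
with $f'_k=0$ if $f_k$ was never called. These functions form an instance. Convexity of $f_{k_i}$ gives $f'_{k_i}(y_i)=f_{k_i}(y_i)$ and $g_i\in\partial f'_{k_i}(y_i)$, so the same answers are valid for it.

Thus $T=\mathsf P_{h'}(x)$ for some $h'\le\sum_kw_kf'_k$. If $v$ is orthogonal to every $g_i$, then each $f'_k$ is constant on the line $T+\mathbb Rv$, so $h'$ is bounded above on that line. Since $x-T\in\partial h'(T)$, this forces $\langle x-T,v\rangle=0$. $\square$

## C Proof of Proposition 4

The calls need not depend differentiably on the input. We therefore work with difference quotients, at a random point of a random instance. All matrix norms below are operator norms.

### C.1 A random instance

Let $F^0(s)=\sqrt{\|s\|^2+\delta^2/4}$. This function is smooth, with $\|\nabla F^0\|<1$ and $\nabla^2F^0\succ0$ everywhere.

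Enumerate the open balls $B_1,B_2,\dots$ of $E$ with rational centers and radii. Let $\widetilde B_m$ be the closed ball with the center of $B_m$ and twice its radius. Choose a smooth function $\chi_m$ that equals 1 on $B_m$ and is supported in $\widetilde B_m$. Define
$$F_k=F^0+\sum_{m\ge1}\chi_m\pi_{k,m}.$$
The $\pi_{k,m}$ are independent, and each is uniformly distributed in a ball about zero in the space of polynomials of degree at most two on $E$. Choose the radius of that ball so small that $\chi_m\pi_{k,m}$ and its first three derivatives are always bounded in norm by
$$2^{-m-1}\min_{s\in\widetilde B_m}\min\big\{\delta,\ 1-\|\nabla F^0(s)\|,\ \lambda_{\min}(\nabla^2F^0(s))\big\}.$$
For every choice of the polynomials, $F_k$ is then $C^3$ and 1-Lipschitz, has a positive definite Hessian, and satisfies $|F_k-\|\cdot\||\le\delta$.

Let $z$ be an independent standard Gaussian vector in $E^K$, and run the rule at $x=L^{-1}z$. For the $i$th call $(k_i,\lambda_i,q_i)$, put $r_i=L_{k_i}q_i$. Its answer is equivalent to the pair $(\gamma_i,F_{k_i}(s_i))$, where $s_i$ is the unique solution of
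$$s_i+\lambda_i\gamma_i=r_i,\qquad\gamma_i=\nabla F_{k_i}(s_i). \tag{5}$$
The *transcript* consists of $z$ and all the answers. Call $i$ is *new* if $(k_i,s_i)\ne(k_j,s_j)$ for every $j<i$. Set
$$H_i=\nabla^2F_{k_i}(s_i),\qquad J_i=H_i(\mathrm{Id}+\lambda_iH_i)^{-1}.$$

Since $\nabla\Phi(z)=L^{-1}(x-\mathsf P_h(x))$, Proposition 3 gives
$$\nabla_k\Phi(z)=\sum_{i:\,k_i=k}c_i\gamma_i. \tag{6}$$
We require $c_i=0$ for calls that are not new, and take the solution $c$ of least norm. Then $c$ and $\Pi$ are Borel functions of the transcript.

The map $\nabla\Phi$ is jointly measurable in the polynomials and $z$, and Lipschitz in $z$. By the theorems of Rademacher and Fubini, it is almost surely differentiable at $z$. Its derivative is symmetric wherever it exists.

### C.2 Difference quotients

Fix an orthonormal basis of $E^K$ made of bases of the blocks. For a basis vector $e$ and $t>0$, a prime denotes a quantity in the run at $z+te$ on the same instance. All limits are taken as $t\downarrow0$. We write $X=o_P(Y)$ if $\Pr(\|X\|>aY)\to0$ for every $a>0$. We write $X=O_P(Y)$ if
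$$\lim_{a\to\infty}\limsup_{t\downarrow0}\Pr(\|X\|>aY)=0.$$

Translates of a measurable function converge to it locally in measure. Applying this for each fixed instance and integrating, we see that every quantity in a shifted run converges in probability to its unshifted value. This includes $k_i$ and the indicator of $\{c_i=0\}$. Hence, with probability tending to one, $k_i'=k_i$, and $c_i'=0$ exactly when $c_i=0$. On $\{c_i\ne0\}$, the ratio $c_i'/c_i$ tends to 1 in probability.

Define linear maps $W_i,V_i:E^K\to E$, depending on $t$, by
$$W_ie=\frac{r_i'-r_i-(\lambda_i'-\lambda_i)\gamma_i}{t},\qquad V_i=c_iW_i.$$
Note that $W_i$ uses the $i$th *call* of each shifted run, but not its answer.

By (5),
$$s_i'-s_i+\lambda_i'(\gamma_i'-\gamma_i)=tW_ie.$$
When $k_i'=k_i$, we also have $\gamma_i'-\gamma_i=\bar H(s_i'-s_i)$, where $\bar H$ is the mean of $\nabla^2F_{k_i}$ over the segment from $s_i$ to $s_i'$. Since $\bar H\to H_i$ in probability,
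$$\gamma_i'-\gamma_i=t\,\bar H(\mathrm{Id}+\lambda_i'\bar H)^{-1}W_ie=t\,(J_i+o_P(1))W_ie.$$

Apply the projector $\Pi$ of the unshifted run to (6), both at $z$ and at $z+te$. Because $\Pi\gamma_i=0$,
$$\Pi\big(\nabla_k\Phi(z+te)-\nabla_k\Phi(z)\big)=\sum_{i:\,k_i'=k}c_i'\,\Pi(\gamma_i'-\gamma_i).$$
Divide by $t$ and collect the basis vectors. Writing $\nabla^2_{k\bullet}\Phi$ for the $k$th block row of the Hessian, we obtain
$$\Pi\,\nabla^2_{k\bullet}\Phi(z)=\sum_{i:\,k_i=k}\Pi J_iV_i+o_P\Big(1+\sum_i\|V_i\|\Big). \tag{7}$$

### C.3 Terms from different calls do not cancel

**Lemma 1.** *For each $i$, let $R_i$ be a linear map from the symmetric operators on $E$ to a fixed finite-dimensional normed space. Suppose that $R_i$ is a Borel function of the transcript and $W_i$, and that $R_i=0$ when call $i$ is not new. Then*
$$\sum_i\|R_i\|=O_P\Big(\Big\|\sum_iR_i(J_i)\Big\|\Big).$$

*Proof.* Put $S_i=\sum_{j\le i}R_j(J_j)$, with $S_0=0$. It suffices to show, for each $i$, that
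$$\|S_{i-1}\|+\|R_i\|=O_P(\|S_i\|), \tag{8}$$
since these $N$ estimates can be chained. If call $i$ is not new, (8) is trivial.

The event that call $i$ is new is covered by the countably many events
$$\Omega_{k,m}=\big\{i\text{ is new},\ k_i=k,\ s_i\in B_m,\ \text{and } s_j\notin\widetilde B_m\text{ whenever }k_j=k,\ s_j\ne s_i\big\}.$$
Finitely many of them cover it up to an arbitrarily small probability. We may therefore prove (8) conditionally on one event $\Omega=\Omega_{k,m}$ of positive probability.

Write $\pi=\pi_{k,m}$, and let $\widehat F$ be the instance obtained by setting $\pi=0$. Let $\mathcal G$ be the $\sigma$-field generated by $z$, all polynomials other than $\pi$, and the answer $(\gamma_i,v_i)$, where $v_i=F_k(s_i)$.

*Step 1: outside an event of vanishing probability, $S_{i-1}$ and $R_i$ agree with $\mathcal G$-measurable variables.*

On $\Omega$, the transcript can be reconstructed from $\mathcal G$ as follows. Replay the rule, giving the answer $(\gamma_i,v_i)$ to call $i$ and to each later call $j$ with $k_j=k$ and $r_j=s_i+\lambda_j\gamma_i$. By uniqueness in (5), these are exactly the calls that reach $(k,s_i)$. Answer all other calls using $\widehat F$. Those answers are correct, since $F_{k_j}$ and $\widehat F_{k_j}$ agree near $s_j$. For the same reason, $J_1,\dots,J_{i-1}$ are determined by $\mathcal G$.

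In each shifted run, the first $i$ calls are those made on $\widehat F$, unless some $j<i$ has $k_j'=k$ and $s_j'\in\widetilde B_m$. On $\Omega$, no $j<i$ has $k_j=k$ and $s_j\in\widetilde B_m$. As $\widetilde B_m$ is closed and $(k_j',s_j')\to(k_j,s_j)$ in probability, the exception has vanishing probability. Outside it, $W_1,\dots,W_i$ agree with their versions computed from the shifted runs on $\widehat F$, which are $\mathcal G$-measurable. The claim follows.

*Step 2: given $\Omega$ and $\mathcal G$, the matrix $J_i$ has a density on the space of symmetric operators.*

Fix $z$ and the polynomials other than $\pi$. On $\Omega$, this fixes $(\lambda_i,r_i)$, which equals its value in the run on $\widehat F$. We can recover $\pi$ from $(\gamma_i,v_i,J_i)$. Indeed, $s_i=r_i-\lambda_i\gamma_i$, and since $\chi_m=1$ near $s_i$,
$$\pi(s_i)=v_i-\widehat F_k(s_i),\qquad\nabla\pi(s_i)=\gamma_i-\nabla\widehat F_k(s_i),$$
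$$\nabla^2\pi=J_i(\mathrm{Id}-\lambda_iJ_i)^{-1}-\nabla^2\widehat F_k(s_i).$$
These formulas define a $C^1$ map on the open set where $\mathrm{Id}-\lambda_iJ_i$ is invertible. Its domain and target have the same dimension, so it sends null sets to null sets. Since $\pi$ has a density, the law of $(\gamma_i,v_i,J_i)$ restricted to $\Omega$ is absolutely continuous. Conditioning further on $(\gamma_i,v_i)$ proves the claim.

*Step 3: anticoncentration.*

If a random symmetric operator $J$ has a density, then
$$\sup_{\|S\|+\|R\|=1}\Pr\big(\|S+R(J)\|<1/a\big)\longrightarrow0\qquad(a\to\infty), \tag{9}$$
where $S$ ranges over vectors and $R$ over linear maps. Otherwise, compactness and the reverse Fatou lemma would give a nonzero affine map that vanishes at $J$ with positive probability. This is impossible, because its zero set is null.

By Step 2, (9) holds for almost every conditional law of $J_i$, and these laws do not depend on $t$. Apply it to the $\mathcal G$-measurable versions of $S_{i-1}$ and $R_i$ from Step 1, normalized when they are not both zero. Dominated convergence gives (8). $\square$

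### C.4 Completion of the proof

We apply Lemma 1 twice. First let $R_i(J)$ be the $K$-tuple with $\Pi JV_i$ in position $k_i$ and zeros elsewhere, and use the maximum norm on tuples. Since $\dim E>N$, we have $\Pi\ne0$. Any unit vector can be mapped to a unit vector in the range of $\Pi$ by a symmetric orthogonal operator, so $\|R_i\|=\|V_i\|$. The Hessian of $\Phi$ is bounded by $\|\Gamma^{-1}\|$. Lemma 1 and (7) therefore give
$$\sum_i\|V_i\|\le O_P(1)+o_P\Big(1+\sum_i\|V_i\|\Big).$$
Hence $\sum_i\|V_i\|=O_P(1)$, and the remainder in (7) is $o_P(1)$.

Now fix $k\ne l$, and let $V_{i,l}$ be the restriction of $V_i$ to block $l$. Equation (7) for row $k$, and the transpose of (7) for row $l$, give
$$\Pi\nabla^2_{kl}\Phi\,\Pi=\sum_{i:\,k_i=k}\Pi J_iV_{i,l}\Pi+o_P(1)=\sum_{i:\,k_i=l}\Pi V_{i,k}^\top J_i\Pi+o_P(1). \tag{10}$$
For the second application, set
$$R_i(J)=\begin{cases}\Pi JV_{i,l}\Pi,&k_i=k,\\-\Pi V_{i,k}^\top J\Pi,&k_i=l,\\0,&\text{otherwise.}\end{cases}$$
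By (10), $\sum_iR_i(J_i)=o_P(1)$. Lemma 1 then gives $\|R_i\|=o_P(1)$ for every $i$. Both sums in (10) thus tend to zero in probability. The left side of (10) does not depend on $t$, so it vanishes almost surely.

By Fubini's theorem, there is a choice of the polynomials for which (4) holds at almost every $z$. $\square$

## D Proof of Theorem 1

Proposition 2 gives the upper bound. For the lower bound, take a rule with $N$ calls and error at most $\epsilon<\infty$.

**Step 1: reduction to two or three summands.** If the weights split into two groups whose totals differ by $\beta$, use these groups and let $\mathbb F=\mathbb R$. This is always possible when $\beta>0$.

Otherwise $\beta=0$. Find the first index at which the partial sums of the weights exceed $1/2$. Form three groups: the earlier indices, this index, and the later indices. Each group has total at most $1/2$, so the totals are the side lengths of a triangle. Let $\mathbb F=\mathbb C$ in this case.

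Giving all summands in a group the same function turns the rule into one for the grouped weights. We may thus assume that $K\le3$ and that there is $\sigma\in\mathbb F^K$ with
$$|\sigma_k|=w_k,\qquad\Big|\sum_k\sigma_k\Big|=\beta.$$

Let $E=\mathbb F^{N+1}$, regarded as a real Euclidean space. The hypothesis on $d$ gives $\dim E^K\le d$. We may assume equality. To see this, extend any instance on $E^K$ so that it is constant in the remaining directions. Its surrogate is convex and bounded along those directions, hence constant along them, so the rule restricts to $E^K$.

**Step 2: the instance.** Fix $\delta>0$ and $\eta\in(0,1)$, and put
$$\Gamma=(1-\eta)\mathbf 1\mathbf 1^\top+\eta I,\qquad G=(1-\eta)\sigma\bar\sigma^\top+\eta\operatorname{diag}(w_1^2,\dots,w_K^2).$$
Take the instance given by Proposition 4, and let
$$C=\{p\in E^K:\|p_k\|\le w_k\text{ for all }k\}.$$
The function $\bar f$ is within $\delta$ of $\sum_kw_k\|L_kx\|=\max_{p\in C}\langle Lp,x\rangle$. Conjugating (1) and using Proposition 1 gives
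$$\Phi^*(p)=h^*(Lp)+\tfrac12\langle p,\Gamma p\rangle,\qquad-\delta\le h^*(Lp)\le\epsilon+\delta\quad(p\in C). \tag{11}$$

The Hermitian matrix $G$ is positive definite, with $G_{kk}=w_k^2$. By Cauchy–Schwarz, $\langle p,G^{-1}p\rangle\ge\|p_k\|^2/w_k^2$ for every $k$. Also, $G\succeq(1-\eta)\sigma\bar\sigma^\top$. These two facts give
$$\langle p,G^{-1}p\rangle\ge1\quad(p\in\partial C),\qquad\langle\sigma,G^{-1}\sigma\rangle\le\frac1{1-\eta}. \tag{12}$$

**Step 3: a contact point.** Fix $\kappa>2\epsilon+4\delta$ and set $Q=\Gamma+\kappa G^{-1}$. For $a\in E^K$ with $\|a\|<\kappa/2-\epsilon-2\delta$, consider the function on $C$ given by
$$\Phi^*(p)-\tfrac12\langle p,Qp\rangle-\langle a,p\rangle=h^*(Lp)-\tfrac\kappa2\langle p,G^{-1}p\rangle-\langle a,p\rangle.$$
Its value at $0$ is at least $-\delta$. By (11), (12) and $\|p\|\le1$, it is smaller than $-\delta$ on a neighborhood of $\partial C$ in $C$. It is continuous on the interior of $C$, where $h^*\circ L$ is finite and convex. It therefore attains its maximum at an interior point $p_a$.

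With $z_a=a+Qp_a$, maximality says that
$$\Phi^*(p)\le\Phi^*(p_a)+\langle z_a,p-p_a\rangle+\tfrac12\langle p-p_a,Q(p-p_a)\rangle\qquad(p\in C). \tag{13}$$
The subdifferential of $\Phi^*$ at $p_a$ is nonempty, and (13) forces it to equal $\{z_a\}$. Thus $p_a=\nabla\Phi(z_a)$ and
$$a=z_a-Q\nabla\Phi(z_a).$$
The map $\mathrm{Id}-Q\nabla\Phi$ is Lipschitz, and it sends the set of all $z_a$ onto a ball. That set cannot be contained in a null set. We may therefore choose $a$ so that the conclusion of Proposition 4 holds at $z_a$.

For small $v$, the point $p=p_a+Q^{-1}v$ lies in $C$. Combining $\Phi(z_a+v)\ge\langle p,z_a+v\rangle-\Phi^*(p)$ with (13) gives
$$\Phi(z_a+v)\ge\Phi(z_a)+\langle p_a,v\rangle+\tfrac12\langle v,Q^{-1}v\rangle.$$
Together with Proposition 1 i), this yields
$$Q^{-1}\preceq\nabla^2\Phi(z_a)\preceq\Gamma^{-1}. \tag{14}$$

**Step 4: an unobserved direction.** Since $E=\mathbb F^{N+1}$, there is a unit vector $b$ such that the whole line $\mathbb Fb$ is orthogonal to the vectors $\gamma_1,\dots,\gamma_N$ observed at $z_a$. The subspace $(\mathbb Fb)^K$ is invariant under $Q$ and $\Gamma$. Identify it with $\mathbb F^K$, and let $D$ be the compression of $\nabla^2\Phi(z_a)$ to it.

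By (4), the real-linear operator $D$ is block diagonal, with one block for each copy of $\mathbb F$. Compressing (14) and inverting gives
$$\Gamma\preceq D^{-1}\preceq Q.$$
Let $\Delta_k$ be the blocks of $D^{-1}$, and let $\zeta$ be a uniformly random scalar of modulus one in $\mathbb F$. Since $|\sigma_k|=w_k$,
$$\mathbb E\langle\zeta w,D^{-1}\zeta w\rangle=\sum_kw_k^2\,\mathbb E\langle\zeta,\Delta_k\zeta\rangle=\mathbb E\langle\zeta\sigma,D^{-1}\zeta\sigma\rangle.$$
The left side is at least $\langle w,\Gamma w\rangle$, and the right side is at most $\langle\sigma,Q\sigma\rangle$. Using (12),
$$(1-\eta)(1-\beta^2)=\langle w,\Gamma w\rangle-\langle\sigma,\Gamma\sigma\rangle\le\kappa\langle\sigma,G^{-1}\sigma\rangle\le\frac\kappa{1-\eta}.$$
Let $\kappa\downarrow2\epsilon+4\delta$, and then let $\delta,\eta\downarrow0$. We obtain $\epsilon\ge(1-\beta^2)/2$. $\square$

## E Proof of Theorem 2

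Set
$$\delta=\frac{2\epsilon}5,\qquad\rho=\frac{\delta^2}{288d},\qquad\lambda=\frac\delta{\rho^2},\qquad\theta=\frac{48}\lambda.$$
Choose a $\rho$-net $U$ of the unit ball, contained in that ball, with $|U|\le(3/\rho)^d=(5400d/\epsilon^2)^d$. These parameters satisfy
$$\theta\ln|U|\le\frac{3d\theta}\rho=\frac\delta2,\qquad\frac1\lambda\le\frac\delta4,\qquad2\rho\le\frac\delta2.$$

**The rule.** On input $x$, obtain $y_{k,u}=\mathsf P^\lambda_{f_k}(x+\lambda u)$ for every $k$ and every $u\in U$. The answers determine the value of
$$m_{k,u}(x)=\min_y\Big\{f_k(y)-\langle u,y\rangle+\frac{\|y-x\|^2}{2\lambda}\Big\}$$
and its gradient $(x-y_{k,u})/\lambda$. Each $m_{k,u}$ is convex, with a $1/\lambda$-Lipschitz gradient. Define
$$b_{k,u}(x,y)=m_{k,u}(x)+\langle u,y\rangle,\qquad B_k=\theta\ln\sum_{u\in U}e^{b_{k,u}/\theta},$$
$$\Phi(x)=\min_y\Big\{\sum_kw_kB_k(x,y)+\frac{\|y-x\|^2}{2(1+\delta)}\Big\}. \tag{15}$$
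The expression in braces is jointly convex, so $\Phi$ is convex. Each $B_k$ is 1-Lipschitz in $y$, so the unique minimizer $\hat y$ satisfies $\|\hat y-x\|\le1+\delta\le2$.

At $(x,\hat y)$, put $p_{k,u}=e^{(b_{k,u}-B_k)/\theta}$. For each $k$ these numbers form a probability vector. Let
$$g(x)=\frac{x-\hat y}{1+\delta}+\sum_{k,u}w_kp_{k,u}\nabla m_{k,u}(x).$$
The rule outputs $x-g(x)$, which is a continuous function of $x$ and the answers.

**Approximation.** Let $\|y-x\|\le2$. Strong convexity of the problem defining $m_{k,u}$ gives
$$b_{k,u}(x,y)\le f_k(y)+\frac2\lambda-\frac{\|y-y_{k,u}\|^2}{2\lambda}. \tag{16}$$
Conversely, take $\gamma\in\partial f_k(y)$ and $u\in U$ with $\|u-\gamma\|\le\rho$. Replacing $f_k$ by its supporting affine function at $y$ gives
$$b_{k,u}(x,y)\ge f_k(y)+\langle\gamma-u,x-y\rangle-\tfrac\lambda2\|\gamma-u\|^2\ge f_k(y)-\delta.$$
Since $\max_ub_{k,u}\le B_k\le\max_ub_{k,u}+\delta/2$, we conclude that $|B_k(x,y)-f_k(y)|\le\delta$.

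The minimizer defining $\mathsf M^{1+\delta}_{\bar f}(x)$ also lies within distance 2 of $x$. Hence $|\Phi-\mathsf M^{1+\delta}_{\bar f}|\le\delta$. Moreover, $\mathsf M^{1+\delta}_{\bar f}$ is the envelope with parameter $\delta$ of the 1-Lipschitz function $\mathsf M_{\bar f}$, so it lies between $\mathsf M_{\bar f}-\delta/2$ and $\mathsf M_{\bar f}$. Therefore
$$\mathsf M_{\bar f}-\tfrac32\delta\le\Phi\le\mathsf M_{\bar f}+\delta. \tag{17}$$

**Exactness.** The entropy of each probability vector $(p_{k,u})_u$ is at most $\ln|U|$, so
$$\sum_up_{k,u}b_{k,u}(x,\hat y)\ge B_k(x,\hat y)-\theta\ln|U|\ge f_k(\hat y)-\tfrac32\delta.$$
Averaging (16) now gives $\sum_up_{k,u}\|\hat y-y_{k,u}\|^2\le4\lambda\delta$. Consequently,
$$\sum_up_{k,u}\|\nabla m_{k,u}(x)\|^2\le\frac{8+8\lambda\delta}{\lambda^2}\le\frac{12\delta}\lambda.$$

To bound $\Phi(x+v)$, keep $y=\hat y$ in (15). Use
$$m_{k,u}(x+v)\le m_{k,u}(x)+\langle\nabla m_{k,u}(x),v\rangle+\frac{\|v\|^2}{2\lambda}$$
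and expand the logarithm to second order. As $v\to0$,
$$\Phi(x+v)\le\Phi(x)+\langle g(x),v\rangle+\frac12\Big(\frac1{1+\delta}+\frac1\lambda+\frac{12\delta}{\lambda\theta}\Big)\|v\|^2+o(\|v\|^2). \tag{18}$$
The coefficient in parentheses is at most $(1-\delta/2)+\delta/4+\delta/4=1$.

Along every line, the continuous function $\frac12\|\cdot\|^2-\Phi$ thus has a nonnegative lower second symmetric derivative at every point. It is therefore convex. By Proposition 1 iii), $\Phi=\mathsf M_h$ for some $h\in\Gamma_0$. In particular $\Phi$ is differentiable, and (18) gives $\nabla\Phi=g$. The output of the rule is $\mathsf P_h(x)$.

Finally, (17) and Proposition 1 ii) give $\bar f-\frac32\delta\le h\le\bar f+\delta$. The function $h-\delta$ has the same proximal map and satisfies (1) with error $\frac52\delta=\epsilon$. $\square$
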